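\documentclass[a4paper,10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\M}{\langle M\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dw}{\mathrm{dw}}
\DeclareMathOperator{\Inn}{Int}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{The Shape of Attractors of Stable Switched Affine Systems:\\ Arbitrary and Dwell-Time Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

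\begin{document}
\maketitle

\begin{abstract}
A switched affine system whose linear part is uniformly asymptotically stable under arbitrary switching has a compact attractor, which may be non-convex and may even meet a line in a Cantor set. We prove that this attractor is always homeomorphic to a closed ball. It lies in the graph of a polynomial map, inside which it is a domain with H\"older boundary. The proof rests on a result about all smooth bracket-generating switched systems: closed forward invariant sets are manifolds with H\"older boundary, and the non-empty compact ones that switching can shrink to arbitrarily small diameter are balls. It follows that the minimal compact invariant set of an analytic nonlinear system with one globally asymptotically stable mode is also a ball, whenever it exists. Under a dwell-time constraint the picture is the opposite. For every positive dwell time, every connected finite complex is homotopy equivalent to the attractor of some switched affine system with quadratically stable linear part, whose dimension and number of modes depend on the complex. For a fixed affine system whose linear part is stable under arbitrary switching, however, the two attractors differ only in a boundary layer, with thickness bounded by a power of the dwell time.
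\end{abstract}

\section{Introduction}
A switched system consists of vector fields $f_1,\dots,f_M$ and of a signal $\sigma$ that decides which of them drives the state:
\begin{equation}\label{eq:sys}
\dot x(t)=f_{\sigma(t)}(x(t)).
\end{equation}
Most of the stability theory of~\eqref{eq:sys} concerns subsystems with a common equilibrium, see~\cite{Lib03}. If the equilibria differ, persistent switching prevents convergence to a point, and the steady state of the system becomes a set. One then wants to know when this set exists and what it looks like.

The basic model is the switched \emph{affine} system, in which $f_i(x)=A_ix+b_i$. When the linear part is uniformly stable, Nilsson, Boscain, Sigalotti and Newling~\cite{NBSN13} and Della Rossa, Egidio and Jungers~\cite{DEJ23} showed that there is a minimal compact forward invariant set $\cK_\infty$. The second paper proves that it attracts all solutions exponentially, computes outer approximations, and constructs bounding regions under dwell-time switching. Much less is known about the shape of the attractor. It is determined in~\cite{NBSN13} for two planar modes with non-real eigenvalues. In general, it is shown in~\cite{DEJ23} to be path-connected and possibly non-convex. Under an accessibility hypothesis, the theory of control sets adds that it is the closure of its interior; see~\cite{CK00}, and~\cite{CSS} for control sets of affine systems.

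In this paper we study the shape of the attractor for two classes of signals.
\begin{itemize}[leftmargin=*]
\item Under \emph{arbitrary switching} we determine its topology completely. If the linear part is uniformly asymptotically stable, then $\cK_\infty$ is a closed ball, and a homeomorphism of $\R^n$ carries it to a round ball in a linear subspace. Its dimension is the rank of a Lie algebra at one point, and its boundary is H\"older with an exponent depending only on $n$ (Theorem~\ref{thm:affine}). No genericity or controllability is assumed.
\item Under \emph{dwell-time switching} no such classification holds. Every connected finite complex occurs up to homotopy, for a suitable dimension and number of modes, even if all modes contract the Euclidean distance (Theorem~\ref{thm:universal}). Nevertheless, for a fixed system with linear part stable under arbitrary switching, the dwell-time attractor contains all of $\cK_\infty$ except a boundary layer that shrinks polynomially with the dwell time (Theorem~\ref{thm:layer}).
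\end{itemize}

The first result comes from a statement about nonlinear systems (Theorem~\ref{thm:general}). For smooth bracket-generating vector fields, every closed forward invariant set, and thus the closure of every reachable set, is a topological manifold with H\"older boundary. If the set is non-empty and compact, and switching can make its diameter arbitrarily small, then it is a ball. For analytic systems with a globally asymptotically stable mode and a bounded reachable set, the minimal invariant set is a ball without any bracket condition (Corollary~\ref{cor:analytic}).

The classical description of reachable sets under the bracket-generating condition is Krener's theorem, which says that their interior is dense in them~\cite[Chapter~8]{AS04}. H\"older regularity of the boundary was proved by Davydov for \emph{generic} systems~\cite{Dav94}. This is the closest predecessor of the local part of Theorem~\ref{thm:general}, which replaces genericity by the bracket condition alone. More regularity is available under stronger hypotheses on the admissible velocities, see~\cite{CF06,Min19}, and contractibility of certain invariant sets in Carnot groups is proved in~\cite{BL}. Our main local tool is the existence of nonsingular controls, due to Sontag~\cite{Son92} and Coron~\cite{Cor94}. The ball theorems known in total positivity~\cite{GKL22} and in sub-Riemannian geometry~\cite{Bar00} (see also~\cite{RR26}) use a contracting flow that crosses the boundary. Example~\ref{ex:cantor} shows that, in our setting, no feedback need provide such a flow. We therefore work with different feedbacks near different boundary points, and obtain the global statement from the generalized Poincar\'e and Schoenflies theorems.

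Section~\ref{sec:prelim} fixes the setting and lists the known results that we use. Section~\ref{sec:arb} treats arbitrary switching, Section~\ref{sec:dwell} treats dwell-time switching, and Section~\ref{sec:concl} states some remaining questions.

\noindent\textbf{Notation:} We write $\M=\{1,\dots,M\}$, $\B^d$ for the closed unit ball of $\R^d$, and $\be_j$ for the $j$-th standard basis vector. Smooth manifolds are of class $C^\infty$ and have no boundary. For a subset $C$ of a manifold $\cN$, the interior $\Inn(C)$ and the boundary $\partial C$ are taken \emph{relative to $\cN$}. For vector fields, $\ad f\,g=[f,g]=Dg\,f-Df\,g$, and $f_u=\sum_iu_if_i$ for $u\in\R^M$.

\section{Preliminaries}\label{sec:prelim}
Let $\cS$ be the set of right-continuous piecewise constant signals $\sigma:\R_{\ge0}\to\M$. For $\tau>0$, let $\cS_\dw(\tau)$ consist of those whose maximal intervals of constancy all have length at least $\tau$. The solution of~\eqref{eq:sys} starting at $x$ is denoted by $\Psi_\sigma(t,x)$, and by $\Psi_i(t,x)$ if $\sigma\equiv i$. A set is \emph{forward invariant} if the solutions starting in it remain in it, for all $\sigma\in\cS$ and as long as they exist.

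Our main object is the switched affine system
\begin{equation}\label{eq:aff}
\dot x(t)=A_{\sigma(t)}x(t)+b_{\sigma(t)},\qquad x(t)\in\R^n.
\end{equation}
Its \emph{linear part} $\dot x=A_\sigma x$ is uniformly globally asymptotically stable (UGAS) on $\cS$ if and only if it is uniformly exponentially stable~\cite{Lib03}. Equivalently, there are $L,\kappa>0$ such that
\begin{equation}\label{eq:contr}
|\Psi_\sigma(t,x)-\Psi_\sigma(t,x')|\le Le^{-\kappa t}|x-x'|,\qquad\forall\,x,x'\in\R^n,\ t\ge0,\ \sigma\in\cS.
\end{equation}
Throughout, $x_e$ denotes the equilibrium of the first mode.

\begin{lemma}[Theorem 1 and Proposition 2 in \cite{DEJ23}]\label{lem:exist}
Suppose that the linear part of~\eqref{eq:aff} is UGAS on $\cS$. Then
\begin{equation}\label{eq:K}
\cK_\infty\coloneqq\overline{\{\Psi_\sigma(t,x_e)\mid t\ge0,\ \sigma\in\cS\}}
\end{equation}
is the smallest non-empty compact forward invariant set, and every solution converges to it.
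\end{lemma}

A \emph{relaxed solution} is a solution of $\dot x=f_{u(t)}(x)$, where $u$ is measurable, $u_i\ge0$ and $\sum_iu_i=1$. If the $u_i$ are continuous and positive but not normalized, a change of time turns the solution into a relaxed one of duration $\int\sum_iu_i\,dt$. Let $\fg$ be the Lie algebra generated by $f_1,\dots,f_M$, and let $\fg(x)=\{g(x)\mid g\in\fg\}$. Vector fields on a manifold $\cN$ are \emph{bracket generating} if $\fg(x)=T_x\cN$ for all $x\in\cN$.

\begin{lemma}[Chapters 5 and 8 in \cite{AS04}]\label{lem:control}
Let $f_1,\dots,f_M$ be smooth vector fields on a manifold.
\begin{enumerate}[label=(C\arabic*),leftmargin=1.1cm]
\item (Relaxation.) On a compact time interval, a relaxed solution is a uniform limit of solutions of~\eqref{eq:sys} with the same initial point. In particular, it cannot leave a closed forward invariant set.
\item (Orbit theorem.) If the fields are analytic, the \emph{orbit} of a point, obtained by following them forward and backward in time, is a connected injectively immersed analytic submanifold. Its tangent space at each of its points $x$ is $\fg(x)$.
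\item (Krener.) If the fields are bracket generating and the manifold has dimension $d$, then for every $x$ there are modes $i_1,\dots,i_d$ such that $(t_1,\dots,t_d)\mapsto\Psi_{i_d}(t_d,\cdots\Psi_{i_1}(t_1,x)\cdots)$ has rank $d$ at some point of $\R_{>0}^d$.
\end{enumerate}
\end{lemma}

\begin{defn}
A closed subset $C$ of a smooth $d$-manifold is a \emph{H\"older domain} if each point of $\partial C$ has a neighborhood with smooth coordinates $(s,y)\in\R\times\R^{d-1}$ in which $C$ is given by $s\ge\varphi(y)$, with $\varphi$ H\"older continuous. It has \emph{exponent} $\alpha$ if all the functions $\varphi$ can be chosen $\alpha$-H\"older.
\end{defn}

The map $(s,y)\mapsto(s-\varphi(y),y)$ shows that a H\"older domain is a topological manifold with boundary $\partial C$, and that $\partial C$ is locally flat. We will recognize balls by means of the following classical theorems.

\begin{lemma}\label{lem:top}
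The following statements hold for topological manifolds.
\begin{enumerate}[label=(T\arabic*),leftmargin=1.1cm]
\item A $d$-manifold in which every compact set lies in an open set homeomorphic to $\R^d$ is homeomorphic to $\R^d$~\cite{Bro61}.
\item The boundary of a compact manifold $C$ has a neighborhood in $C$ of the form $\partial C\times[0,1)$~\cite{Bro62}.
\item A closed $m$-manifold homotopy equivalent to the $m$-sphere is homeomorphic to it. This is elementary for $m\le2$, and is due to Perelman for $m=3$ (see~\cite{MT07}), to Freedman for $m=4$~\cite{Fre82}, and to Newman for $m\ge5$~\cite{New66}.
\item A locally flat $(d-1)$-sphere in $\R^d$ is carried onto $\partial\B^d$ by a homeomorphism of $\R^d$~\cite{Bro60,Bro62}.
\end{enumerate}
\end{lemma}

\section{Arbitrary Switching}\label{sec:arb}
The goal of this section is the following description of the attractor.

\begin{thm}\label{thm:affine}
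Suppose that the linear part of~\eqref{eq:aff} is UGAS on $\cS$, and let $d=\dim\fg(x_e)$. Then:
\begin{enumerate}[leftmargin=0.8cm]
\item In suitable affine coordinates $(y,z)\in\R^d\times\R^{n-d}$, the orbit $\cN$ of $x_e$ is the graph $z=G(y)$ of a polynomial map, and $\cK_\infty\subset\cN$.
\item $\cK_\infty$ is a H\"older domain in $\cN$, with exponent $\frac1{2n(n+1)}$.
\item There is a homeomorphism of $\R^n$ that carries $\cK_\infty$ onto $\B^d\times\{0\}$.
\end{enumerate}
\end{thm}

We deduce it from a result in which the affine structure plays no role.

\begin{thm}\label{thm:general}
Let $f_1,\dots,f_M$ be smooth bracket-generating vector fields on a manifold $\cN$ of dimension $d\ge1$, and let $C\subset\cN$ be closed and forward invariant.
\begin{enumerate}[leftmargin=0.8cm]
\item $C$ is a H\"older domain.
\item Suppose moreover that $C$ is non-empty and compact and that, for some Riemannian distance,
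\begin{equation}\label{eq:shrink}
\inf\{\diam\Psi_\sigma(t,C)\mid t\ge0,\ \sigma\in\cS\}=0.
\end{equation}
Then $C$ is homeomorphic to $\B^d$. If $\cN=\R^d$, a homeomorphism of $\R^d$ carries $C$ onto $\B^d$.
\end{enumerate}
\end{thm}

\subsection{The Boundary of a Forward Invariant Set}
In this subsection and the next, the vector fields are as in Theorem~\ref{thm:general}. Near a given point $x_0\in\cN$ we look for coordinates in which a whole cusp around the first coordinate direction is reachable from every point. A constant combination of the $f_i$ need not give such a direction, since its trajectories may slide along $\partial C$. We use a time-varying one.

Given a polynomial map $u:\R\to\R^M$, let $P_t$ be the local flow of $\dot x=f_{u(t)}(x)$ with $P_0=\mathrm{id}$. Write $(P_t^*g)(x)=DP_t(x)^{-1}g(P_t(x))$ and
\[
Z_i(t)\coloneqq(P_t^*f_i)(x_0)\in T_{x_0}\cN.
\]
The next lemma is a local form of the results of~\cite{Son92,Cor94}. We include a proof, which also gives the bound needed in the affine case.

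\begin{lemma}\label{lem:nonsing}
There are an integer $r\ge0$ and a polynomial $u$, with $u_i(0)>0$ for all $i$ and $f_{u(0)}(x_0)\ne0$, such that the vectors $Z_i^{(k)}(0)$, $i\in\M$, $0\le k\le r$, span $T_{x_0}\cN$. If $\cN$ is a submanifold of $\R^n$ and the $f_i$ are restrictions of affine vector fields, one can take $r=n^2+n-1$.
\end{lemma}
\begin{proof}
The $f_i$ do not all vanish at $x_0$, since otherwise all brackets would. Fix $\bar u\in\R^M_{>0}$ with $f_{\bar u}(x_0)\ne0$. Iterating the identity $\frac d{dt}P_t^*g=P_t^*[f_{u(t)},g]$ shows that the Taylor series of $Z_i$ at $0$ is
\begin{equation}\label{eq:series}
\sum_{m\ge0}\ \int_{0<t_1<\dots<t_m<t}\big(\ad f_{u(t_1)}\cdots\ad f_{u(t_m)}\,f_i\big)(x_0)\,dt_1\cdots dt_m,
\end{equation}
where the $m$-th term is a polynomial divisible by $t^m$. Let $V(u)$ be the span of all Taylor coefficients of $Z_1,\dots,Z_M$. Among the polynomials with $u(0)=\bar u$, choose one for which $V=V(u)$ has maximal dimension. Choose $r$ so that the coefficients of order at most $r$ span $V$.

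Fix $i,j_1,\dots,j_m\in\M$ and integers $a_1,\dots,a_m>r+1$, and consider
\[
u^\varepsilon(t)=u(t)+\sum_{l=1}^m\varepsilon_l\,a_lt^{a_l-1}\be_{j_l},\qquad\varepsilon\in\R^m.
\]
This perturbation changes neither $u(0)$ nor the coefficients of order at most $r$. Hence $V(u^\varepsilon)\supseteq V$, and equality holds by maximality. Each Taylor coefficient of~\eqref{eq:series} for $u^\varepsilon$ is thus a polynomial in $\varepsilon$ with values in $V$. In particular, $V$ contains the coefficient of $\varepsilon_1\cdots\varepsilon_m\,t^{a_1+\dots+a_m}$. A term contributing to it uses each perturbation exactly once. It has no further factor from $u$, since this would raise the degree in $t$. Therefore
\[
\sum_{\pi}w_\pi\,\big(\ad f_{j_{\pi(1)}}\cdots\ad f_{j_{\pi(m)}}\,f_i\big)(x_0)\in V,\qquad
w_\pi=\int_{0<t_1<\dots<t_m<1}\prod_{l=1}^ma_{\pi(l)}t_l^{a_{\pi(l)}-1}\,dt,
\]
where $\pi$ runs over the permutations of $\{1,\dots,m\}$. The weights are positive and sum to one, and $w_{\mathrm{id}}=\prod_la_l/(a_1+\dots+a_l)$. Taking $a_l=a^l$ and letting $a\to\infty$ gives $w_{\mathrm{id}}\to1$. Thus $(\ad f_{j_1}\cdots\ad f_{j_m}f_i)(x_0)\in V$. These vectors, for $m\ge0$, span $\fg(x_0)$, so $V=T_{x_0}\cN$.

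In the affine case, regard $\fg$ as an algebra of affine fields on $\R^n$. Then $\dim\fg\le n^2+n$, and $P_t^*$ is an automorphism of $\fg$ depending analytically on $t$. The same argument, without evaluation at $x_0$, gives $u$ such that the analytic curves $Y_i(t)=P_t^*f_i$ together span $\fg$. The Wronskian of linearly independent analytic functions is not identically zero. So, for all small $t_0>0$, the derivatives of $Y_i$ at $t_0$ of order less than $n^2+n$ span the same space as the curve $Y_i$. Replacing $u$ by $u(t_0+\cdot)$ replaces $Y_i(t)$ by $(P_{t_0}^*)^{-1}Y_i(t_0+t)$, and preserves the conditions on $u(0)$ if $t_0$ is small. Evaluation at $x_0$ completes the proof.
\end{proof}

\begin{prop}\label{prop:cusp}
Let $r$ be as in Lemma~\ref{lem:nonsing} and let $q=2r+2$. There are smooth coordinates $z=(s,y)\in\R\times\R^{d-1}$ centered at $x_0$, and constants $c,\delta>0$, such that whenever
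\begin{equation}\label{eq:cusp}
|z|\le\delta,\qquad0<h\le\delta,\qquad|z'-z-h\be_1|\le ch^q,
\end{equation}
a relaxed solution of duration at most $1$ leads from $z$ to $z'$.
\end{prop}
\begin{proof}
\emph{Coordinates:} Take $u$ from Lemma~\ref{lem:nonsing}. Let $\iota(y)$ parametrize a hypersurface through $\iota(0)=x_0$ transverse to $f_{u(0)}(x_0)$, and use $(s,y)\mapsto P_s(\iota(y))$ as coordinates. We restrict them to a neighborhood where all $u_i(s)$ are bounded below by a positive constant. In these coordinates $P_t(0)=t\be_1$ and
\begin{equation}\label{eq:straight}
\sum_iu_i(s)f_i(s,y)=\be_1.
\end{equation}

We claim that the vectors $\partial_s^kf_i(0)$, $i\in\M$, $k\le r$, span $\R^d$. Suppose that a row vector $p$ annihilates them, so that $pf_i(t\be_1)=O(t^{r+1})$. By differentiating~\eqref{eq:straight}, we see that $J(t)=DP_t(0)$ satisfies
\[
\dot J=\sum_iu_i(t)Df_i(t\be_1)\,J=-\sum_i\dot u_i(t)f_i(t\be_1)\,\be_1^\top J.
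\]
Hence $pJ(t)=p+O(t^{r+2})$, and so $pJ(t)^{-1}=p+O(t^{r+2})$. It follows that $pZ_i(t)=pJ(t)^{-1}f_i(t\be_1)=O(t^{r+1})$ for all $i$. By Lemma~\ref{lem:nonsing}, $p=0$, which proves the claim.

\emph{Reachability:} Select a basis $\partial_s^{k_l}f_{i_l}(0)$, $l=1,\dots,d$, with $k_l\le r$. Choose polynomials $\psi_k$ such that $\int_0^1\psi_k(\theta)\theta^j\,d\theta$ equals $0$ for $j<k$ and $k!$ for $j=k$. For $\xi\in\R^d$, let $F(\xi)=\zeta(1)$, where
\begin{equation}\label{eq:perturbed}
\frac{d\zeta}{d\theta}=h\Big(\be_1+\sum_{l=1}^d\xi_l\,\psi_{k_l}(\theta)f_{i_l}(\zeta)\Big),\qquad\zeta(0)=z.
\end{equation}
By~\eqref{eq:straight}, there is $\eta>0$ such that the right-hand side is a positive combination of the $f_i$ for $|\xi|\le\eta$. If $\delta$ is small, the solution stays in the chart and, after a change of time, is a relaxed solution of duration at most $1$.

We have $F(0)=z+h\be_1$ and, by Taylor's formula,
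\[
\frac{\partial F}{\partial\xi_l}(0)=h\int_0^1\psi_{k_l}(\theta)f_{i_l}(z+h\theta\be_1)\,d\theta=h^{k_l+1}\big(\partial_s^{k_l}f_{i_l}(z)+O(h)\big).
\]
Moreover, \eqref{eq:perturbed} depends smoothly on $(z,h,\xi)$, including at $h=0$. After reducing $\delta$, there is thus a constant $\Lambda$, independent of $z$ and $h$, such that
\[
\|DF(0)^{-1}\|\le\Lambda h^{-r-1},\qquad\|D^2F(\xi)\|\le\Lambda\quad\text{for }|\xi|\le\eta.
\]
Enlarging $\Lambda$, we may assume that $\varrho\coloneqq h^{r+1}/(2\Lambda^2)\le\eta$. The map $\xi\mapsto\xi-DF(0)^{-1}(F(\xi)-z')$ is $\frac12$-Lipschitz on the ball $|\xi|\le\varrho$. It maps this ball into itself if $|z'-F(0)|\le h^{2r+2}/(4\Lambda^3)$. Its fixed point then satisfies $F(\xi)=z'$, so the statement holds with $c=1/(4\Lambda^3)$.
\end{proof}

\begin{proof}[Proof of Item 1 of Theorem~\ref{thm:general}]
Apply Proposition~\ref{prop:cusp} at $x_0\in\partial C$. Let $a=\delta/2$, and choose $0<b\le\delta/2$ with $2b\le c(a/2)^q$. By (C1), any two points of the box $\{|s|\le a,\ |y|\le b\}$ satisfy
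\begin{equation}\label{eq:mono}
(s,y)\in C,\quad s'\ge s,\quad|y'-y|\le c(s'-s)^q\qquad\Longrightarrow\qquad(s',y')\in C.
\end{equation}
Since $0\in C$, we have $(a/2,y)\in C$ for all $|y|\le b$. On the other hand, no point $(-3a/4,y)$ of the box belongs to $C$. Otherwise $C$ would contain all points of the box with $s\ge-a/4$, and $0$ would be an interior point.

Each vertical segment of the box therefore meets $C$ in an interval $[\varphi(y),a]$, with $-3a/4<\varphi(y)\le a/2$. Given $y$ and $y'$, set $h=(|y-y'|/c)^{1/q}\le a/2$. Then~\eqref{eq:mono} gives $\varphi(y')\le\varphi(y)+h$. By symmetry, $\varphi$ is H\"older continuous with exponent $1/q$.
\end{proof}

\subsection{Global Topology}
\begin{proof}[Proof of Item 2 of Theorem~\ref{thm:general}]
\emph{Moving $C$ into a coordinate ball:} By~\eqref{eq:shrink} and compactness, there is $x_*\in C$ such that every neighborhood of $x_*$ contains a set $\Psi_\sigma(t,C)$. By Proposition~\ref{prop:cusp}, all points of some open coordinate ball $\Omega$ are reached from $x_*$ by relaxed solutions. By (C1), $\Omega\subset\Inn(C)$, and some switching signal takes $x_*$ into $\Omega$. The same signal takes a neighborhood of $x_*$ into $\Omega$. Concatenating, we find $\sigma\in\cS$ and $T\ge0$ such that
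\begin{equation}\label{eq:into}
\Psi_\sigma(T,C)\subset\Omega\subset\Inn(C).
\end{equation}

\emph{The interior:} We adapt the standard argument for basins of attraction, see~\cite{Wil67}. Flow maps are open, so $\Inn(C)$ is forward invariant. Let $\Gamma\subset\Inn(C)$ be compact. Its track $\Psi_\sigma([0,T],\Gamma)$ is then a compact subset of $\Inn(C)$. Choose a smooth function $\chi$, compactly supported in $\Inn(C)$ and equal to $1$ on this track. The time-$T$ map $H$ of $\dot x=\chi(x)f_{\sigma(t)}(x)$ is a diffeomorphism of $\Inn(C)$ onto itself, and it agrees with $\Psi_\sigma(T,\cdot)$ on $\Gamma$. Hence $\Gamma\subset H^{-1}(\Omega)$, which is homeomorphic to $\R^d$. By (T1), $\Inn(C)$ is homeomorphic to $\R^d$.

\emph{The boundary:} By Item 1, $C$ is a compact manifold with boundary. Consider two families of subsets of $\Inn(C)$. The first consists of the sets $U=\partial C\times(0,\varepsilon)$ given by (T2). The second consists of the sets $V$ that correspond to complements of closed round balls centered at the origin of $\R^d$. In each family, the complements are compact and exhaust $\Inn(C)$. We can therefore choose
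\[
U_1\supset V_1\supset U_2\supset V_2.
\]
The inclusions $U_2\subset U_1$ and $V_2\subset V_1$ are homotopy equivalences. So the inclusion $U_2\subset V_1$ has both a left and a right homotopy inverse, and it is a homotopy equivalence. Thus the closed $(d-1)$-manifold $\partial C$ is homotopy equivalent to the $(d-1)$-sphere. By (T3), it is a sphere.

\emph{Conclusion:} If $\cN\ne\R^d$, use~\eqref{eq:into} to identify $C$ with a H\"older domain in $\Omega\cong\R^d$. In both cases $\partial C$ is a locally flat sphere in $\R^d$. By (T4), a homeomorphism of $\R^d$ carries it onto $\partial\B^d$. The image of $C$ is compact, has non-empty interior and has boundary $\partial\B^d$, so it is $\B^d$.
\end{proof}

\subsection{Removing the Bracket Condition}
Analytic vector fields are bracket generating on each of their orbits. In general, however, an orbit is not closed, and the closure of a reachable set may leave it. A stable mode rules this out.

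\begin{prop}\label{prop:orbit}
Let $f_1,\dots,f_M$ be analytic vector fields on $\R^n$, and let $x_e$ be a globally asymptotically stable equilibrium of $f_1$. Then the orbit $\cN$ of $x_e$ is a closed embedded analytic submanifold of dimension $d=\dim\fg(x_e)$. If $f_1$ is affine, then $\cN$ is the graph of a polynomial map $\R^d\to\R^{n-d}$ in suitable affine coordinates.
\end{prop}
\begin{proof}
The case $d=0$ is trivial, so let $d\ge1$. Write $\phi_t=\Psi_1(t,\cdot)$.

\emph{Closedness:} Give $\cN$ its manifold topology from (C2). Let $Q\subset\cN$ be a compact coordinate ball centered at $x_e$; being compact, it is embedded in $\R^n$. By stability, $x_e$ has an open neighborhood $U\subset\R^n$ that avoids the boundary sphere of $Q$ and satisfies $\phi_t(U)\subset U$ for $t\ge0$.

Let $x\in\cN\cap U$, and let $\gamma$ be a path in $\cN$ from $x_e$ to $x$. For large $t$ we have $\phi_t(\gamma)\subset U$. Follow $\phi_t(\gamma)$ from $x_e$ to $\phi_t(x)$, and then the trajectory of $f_1$ backward to $x$. This path in $\cN$ stays in $U$, so it cannot leave $Q$. Thus $\cN\cap U=Q\cap U$, which is a closed embedded submanifold of $U$. The open sets $\phi_t^{-1}(U)$ cover $\R^n$, and $x\in\cN$ if and only if $\phi_t(x)\in\cN$. The first statement follows.

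\emph{The affine case:} Translate $x_e$ to $0$. Write $A_1=R+B$, where $R$ is diagonalizable with negative real eigenvalues, $B$ has purely imaginary spectrum, and $RB=BR$. For a matrix $X$, let $\partial_X$ denote differentiation along the field $x\mapsto Xx$. On polynomials of degree at most $k$, the operators $\partial_R$ and $\partial_B$ commute. The first is diagonalizable with real spectrum, and the second has purely imaginary spectrum. So $\partial_R$ acts as $\operatorname{Re}\mu$ on the generalized $\mu$-eigenspace of $\partial_{A_1}$, and it preserves every $\partial_{A_1}$-invariant subspace.

One such subspace consists of the degree-$k$ Taylor polynomials at $0$ of the analytic germs that vanish on $\cN$. Hence, if $p$ is such a germ, then $\partial_Rp=O(|x|^{k+1})$ on $\cN$ for every $k$. By analyticity, $\partial_Rp$ vanishes on $\cN$ near $0$. In other words, $x\mapsto Rx$ is tangent to $\cN$ near $0$.

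In particular, $T_0\cN$ is $R$-invariant. Choose linear coordinates $(y,z)$ with $T_0\cN=\{z=0\}$ and $R=-\operatorname{diag}(\mu_1,\dots,\mu_d,\nu_1,\dots,\nu_{n-d})$. Near $0$, $\cN$ is the graph of an analytic map $G$, and tangency reads $\sum_l\mu_ly_l\,\partial G_j/\partial y_l=\nu_jG_j$. A monomial $y^a$ can therefore occur in $G_j$ only if
\begin{equation}\label{eq:res}
a_1\mu_1+\dots+a_d\mu_d=\nu_j.
\end{equation}
Since all $\mu_l$ are positive, $G$ is a polynomial. The analytic function $z-G(y)$ vanishes on an open subset of the connected manifold $\cN$, hence on all of it. So $\cN$ is an open and closed subset of the graph of $G$, and equals it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Item 1 follows from Proposition~\ref{prop:orbit} and~\eqref{eq:K}. If $d=0$, then $\cK_\infty=\{x_e\}$ and we are done. Otherwise, the $f_i$ are bracket generating on $\cN$ by (C2), and $\cK_\infty$ satisfies~\eqref{eq:shrink} by~\eqref{eq:contr}. Identify $\cN$ with $\R^d$ through the coordinate $y$ and apply Theorem~\ref{thm:general}. Its proof gives the exponent $1/q$, where $q=2r+2=2n(n+1)$ by Lemma~\ref{lem:nonsing}. If $H$ is the homeomorphism of $\R^d$ that it provides, then $(y,z)\mapsto(H(y),z-G(y))$ satisfies Item 3.
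\end{proof}

The same reasoning applies to nonlinear subsystems with different equilibria.

\begin{cor}\label{cor:analytic}
Let $f_1,\dots,f_M$ be analytic vector fields on $\R^n$. Suppose that $f_1$ has a globally asymptotically stable equilibrium $x_e$, and that the set $\cK_\infty$ defined by~\eqref{eq:K} is bounded. Then $\cK_\infty$ is the smallest non-empty compact forward invariant set. It is a H\"older domain in an analytic submanifold of dimension $d=\dim\fg(x_e)$, and it is homeomorphic to $\B^d$.
\end{cor}
\begin{proof}
The set $\cK_\infty$ is forward invariant by continuous dependence on initial conditions. Every non-empty compact forward invariant set contains $x_e$, hence $\cK_\infty$. By Proposition~\ref{prop:orbit}, $\cK_\infty$ is a compact subset of $\cN$, and the signal $\sigma\equiv1$ gives~\eqref{eq:shrink}. If $d=0$ the set is a point, and otherwise Theorem~\ref{thm:general} applies.
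\end{proof}

\begin{rem}[Dimension and resonances]
For~\eqref{eq:aff}, the algebra $\fg$ is finite-dimensional, so $d$ is computed from the pairs $(A_i,b_i)$ by linear algebra. The map $G$ constructed above has no constant or linear terms. By~\eqref{eq:res}, $\cN$ is therefore an affine subspace unless the real part of some eigenvalue of $A_1$ is a sum of two or more such real parts, repetitions allowed.\hfill$\triangle$
\end{rem}

\subsection{Limits to the Regularity of the Attractor}
The first example shows that $\cN$ can be curved, that $\partial\cK_\infty$ need not be a Lipschitz graph, and that the H\"older exponent must depend on $n$.

\begin{example}\label{ex:cusp}
Let $n\ge2$, and consider the two modes $v\in\{0,1\}$ of
\[
\dot\xi=-\xi+v,\qquad\dot\eta=-(n+1)\eta+v\,\xi^{n-1}.
\]
In the variables $x=(\xi,\xi^2,\dots,\xi^{n-1},\eta)$ this is a switched affine system in $\R^n$. Its matrices are lower triangular with negative diagonal, so its linear part is UGAS on $\cS$. The two planar fields are independent where $(n+1)\eta\ne\xi^n$. This holds near the start of the solution leaving the origin with $v=1$, along which $\eta\sim\xi^n/n$. Hence $d=2$, and $\cN$ is the surface parametrized by $(\xi,\eta)$.

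Since $\frac d{dt}(\xi^n-n\eta)=-n(\xi^n-n\eta)+n\eta$, the cusp $\{\xi\ge0,\ 0\le n\eta\le\xi^n\}$ is forward invariant. It thus contains $\cK_\infty$, which contains its tip. A H\"older domain with exponent $\alpha$ contains a disc with radius of order $h^{1/\alpha}$ within distance $O(h)$ of any boundary point. Therefore $\alpha\le1/n$.
\end{example}

The second example shows that Theorem~\ref{thm:affine} cannot be obtained from a finite analytic stratification of $\cK_\infty$, nor from a single inward-pointing feedback.

\begin{example}\label{ex:cantor}
Let $z=(\xi,\dot\xi,\ddot\xi)$, let $F\ge0$ be a polynomial on $\R^3$, and consider the two modes $v\in\{-6,6\}$ of
\[
\xi^{(3)}+3\ddot\xi+3\dot\xi+\xi=v,\qquad\dot\eta=-\eta+\xi,\qquad\dot\zeta=-\zeta+F(z).
\]
Adding the monomials in $z$ of degrees $2,\dots,\deg F$ as states gives a switched affine system. Its two matrices are block triangular with the same Hurwitz diagonal blocks, so its linear part is UGAS on $\cS$. By~\eqref{eq:contr}, (C1) and the Arzel\`a--Ascoli theorem, $\cK_\infty$ is the set of values at time $0$ of bounded relaxed solutions on $(-\infty,0]$. For such a solution, $\zeta(0)=\int_{-\infty}^0e^sF(z(s))\,ds\ge0$, with equality exactly when $F(z(\cdot))\equiv0$.

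\emph{A Cantor section:} Let $F$ vanish exactly on the two ellipses $\{\ddot\xi=-\omega^2\xi,\ \omega^2\xi^2+\dot\xi^2=1\}$, $\omega\in\{1,2\}$, which meet at $(0,\pm1,0)$. Then $F(z(\cdot))\equiv0$ means that $\xi$ is a succession of half-waves $\pm\omega^{-1}\sin\omega t$ of alternating sign. Every sequence of frequencies is possible, since the required input is bounded by $(1+\omega^2)^{3/2}/\omega<6$. Over one half-wave, the quantity $w=-\eta\dot\xi$ changes by the map
\[
w\longmapsto w_\omega-e^{-\pi/\omega}(w-w_\omega),\qquad w_\omega=\frac1{1+\omega^2}.
\]
These two similarities have distinct fixed points, and their ratios sum to less than one. Their attractor is thus a Cantor set. So $\cK_\infty$ meets the straight line $\{z=(0,1,0),\ \zeta=0\}$ in a Cantor set. In particular, $\cK_\infty$ is neither semialgebraic nor subanalytic.

\emph{No inward feedback:} Now let $F(z)=\dot\xi^2$. Every equilibrium of a convex combination of the two modes belongs to $\cK_\infty$ and has $\zeta=0$. Following a mode with $v\ne\xi$ backward from it makes $\zeta$ negative at once, so the equilibrium lies on $\partial\cK_\infty$. A Lipschitz field $\sum_iu_i(x)f_i(x)$ with convex weights leaves the ball $\cK_\infty$ forward invariant, and so has a zero in it by Brouwer's theorem. This zero lies on $\partial\cK_\infty$. Hence no such field moves $\cK_\infty$ into its interior.
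\end{example}

\section{Dwell-Time Switching Signals}\label{sec:dwell}
Under a dwell-time constraint, the long-run behavior is described in~\cite{DEJ23} by \emph{bounding regions}, that is, compact sets that each solution eventually enters and never leaves. We study the set that these regions approximate.

\begin{defn}
Given $\tau>0$, the \emph{dwell-time attractor} $\cK_\dw(\tau)$ of~\eqref{eq:aff} is the closure of the set of all limit points, as $t\to+\infty$, of solutions with $\sigma\in\cS_\dw(\tau)$.
\end{defn}

Throughout this section the linear part is UGAS on $\cS$, so that $\cK_\dw(\tau)\subset\cK_\infty$ by Lemma~\ref{lem:exist}. Since solutions are bounded, $\cK_\dw(\tau)$ is the smallest compact set attracting all dwell-time solutions. Its compact neighborhoods are bounding regions, so it is also the intersection of all bounding regions.

\subsection{Every Finite Connected Homotopy Type Occurs}
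\begin{thm}\label{thm:universal}
For every $\tau>0$ and every connected finite simplicial complex $X$, there are $n$, $M$ and a system~\eqref{eq:aff}, with $A_i+A_i^\top\prec0$ for all $i\in\M$, such that $\cK_\dw(\tau)$ is homotopy equivalent to $X$.
\end{thm}

The proof uses three standard facts. First, a finite union of convex polytopes is homotopy equivalent to the nerve of the family~\cite[Section~10]{Bjo95}. Second, finitely many compact subanalytic sets can be triangulated simultaneously. Third, if $\rho\ge0$ is continuous, proper and subanalytic, then $\{\rho\le\varepsilon\}$ deformation retracts onto $\{\rho=0\}$ for all small $\varepsilon>0$. The last two follow from the triangulation theorems for sets and functions in~\cite[Chapter~4]{Cos00}.

We first construct contracting flows that sweep out a set of the required type.

\begin{lemma}\label{lem:sweep}
There are a convex polytope $Q'\subset\R^n$, points $p_1,\dots,p_m$ in its interior, and skew-symmetric matrices $S_1,\dots,S_m$ such that, for $\phi_j^t(x)\coloneqq p_j+e^{-t}e^{tS_j}(x-p_j)$, the set
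\[
K\coloneqq\bigcup_{j=1}^m\bigcup_{t\ge0}\phi_j^t(Q')
\]
is compact and homotopy equivalent to $X$.
\end{lemma}
\begin{proof}
\emph{A convex model:} Let $1,\dots,m$ be the vertices of $X$. Let $\widehat X$ be obtained by attaching to $X$ a cone, with apex $0$, over a spanning tree. Then $\widehat X$ is homotopy equivalent to $X$ and contains every edge $\{0,j\}$.

For $0\le j\le m$, let $I_j$ be the set of simplices of $\widehat X$ containing $j$. Pad these sets with new labels, each used only once, until they have the same cardinality. Let $E$ be the Euclidean space with one coordinate for each element of $\bigcup_jI_j$. Let $F_j$ and $H_j$ be the convex hull and the affine hull of the basis vectors labeled by $I_j$. A subfamily of the $F_j$, or of the $H_j$, has a common point exactly when the corresponding sets $I_j$ do. Both families thus have nerve $\widehat X$.

For $j\ge1$, let $R_j$ be a permutation matrix with $R_j^2=I$ that exchanges $I_0\setminus I_j$ with $I_j\setminus I_0$ and fixes the other labels. It maps $F_0$ onto $F_j$ and $H_0$ onto $H_j$. It fixes the basis vector $p_j\in F_0\cap F_j$ labeled by the edge $\{0,j\}$. Choose a convex polytope $Q\subset H_0$ containing $p_j+e^\pi(F_0-p_j)$ for all $j$, and set $Q_j=p_j+e^{-\pi}R_j(Q-p_j)$. Then
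\[
F_0\subset Q\subset H_0,\qquad F_j\subset Q_j\subset H_j.
\]
So $Q,Q_1,\dots,Q_m$ also have nerve $\widehat X$, and their union $Y$ is homotopy equivalent to $X$.

\emph{The flows:} Let $\R^n=E^{m+1}$, with points $x=(x_0,\dots,x_m)$, and identify $E$ with the first factor. Let $\Pi_j=(I-R_j)/2$, which is an orthogonal projection. Define $S_j$ by $(S_jx)_0=-\Pi_jx_j$ and $(S_jx)_j=\Pi_jx_0$, the other components being zero. Then $S_j$ is skew-symmetric and $e^{2\pi S_j}=I$. For $v\in E$, the only possibly non-zero components of $e^{tS_j}v$ are
\begin{equation}\label{eq:rot}
(e^{tS_j}v)_0=(I-\Pi_j)v+\cos t\;\Pi_jv,\qquad(e^{tS_j}v)_j=\sin t\;\Pi_jv.
\end{equation}
Consider the compact subanalytic sets $C_j=\bigcup_{t\in[0,2\pi]}\phi_j^t(Q)$. By~\eqref{eq:rot}, $C_j\cap C_k\subset E$ for $j\ne k$. Moreover, $e^{tS_j}v\in E$ only if $\Pi_jv=0$ or $t\in\pi\mathbb Z$, which gives $C_j\cap E=Q\cup Q_j$.

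Both $C_j$ and $Q\cup Q_j$ are star-shaped about $p_j$, hence contractible. Since they form a triangulable pair, $C_j$ strongly deformation retracts onto $Q\cup Q_j$. These retractions fix the overlaps $C_j\cap C_k$. Together they give a deformation retraction of $\bigcup_jC_j$ onto $Y$.

\emph{Thickening:} Let $\rho(x)$ be the minimum, over $j$ and $t\in[0,2\pi]$, of the sup-norm distance from $\phi_j^{-t}(x)$ to $Q$. This function is continuous, proper and subanalytic, and its zero set is $\bigcup_jC_j$. Fix $\varepsilon>0$ so small that $\{\rho\le\varepsilon\}$ is homotopy equivalent to $X$, and let $Q'=Q+[-\varepsilon,\varepsilon]^n$. Since $\phi_j^{2\pi}(Q')\subset Q'$, we have $K=\{\rho\le\varepsilon\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
With the data of Lemma~\ref{lem:sweep}, consider the \emph{fast} and \emph{slow} modes
\[
\dot x=\omega(S_j-I)(x-p_j),\quad j=1,\dots,m,\qquad\qquad\dot x=-a(x-v),\quad v\text{ a vertex of }Q'.
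\]
Their matrices have negative definite symmetric part. Choose $\omega>0$ so large that $\phi_j^t(Q')\subset Q'$ for all $j$ and all $t\ge\omega\tau$. Choose $a>0$ so that $e^{-a\tau}=\lambda\coloneqq n/(n+1)$.

The slow modes leave $Q'$ forward invariant. Hence, for $\sigma\in\cS_\dw(\tau)$, a solution starting in $Q'$ belongs to $Q'$ at each switching instant, and to $K$ at all times. Every other solution with the same signal converges to it. Thus $\cK_\dw(\tau)\subset K$.

Conversely, by Carath\'eodory's theorem each point of $Q'$ is a convex combination of vertices in which some weight is at least $1/(n+1)$. Therefore
\[
Q'=\bigcup_v\big((1-\lambda)v+\lambda Q'\big),
\]
and the sets on the right are the images of $Q'$ under the slow modes after time $\tau$. Let $x=\phi_j^t(w)$ with $w\in Q'$ and $t\ge0$. Iterating the covering, for each $k$ we find $k$ slow pieces of duration $\tau$ whose composition maps $Q'$ onto a set of diameter $\lambda^k\diam Q'$ containing $w$. Append the $j$-th fast mode for a time $\tau+t/\omega$, and concatenate these blocks for $k=1,2,\dots$. The resulting signal is in $\cS_\dw(\tau)$, and $x$ is a limit point of any of its solutions starting in $Q'$. Hence $\cK_\dw(\tau)=K$.
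\end{proof}

\subsection{Small Dwell Times}
In Theorem~\ref{thm:universal} the system depends on $\tau$. We now fix the system and show that $\cK_\dw(\tau)$ contains every point of $\cK_\infty$ that is not too close to the boundary. That interior points lie on periodic solutions is a classical property of control sets~\cite{CK00}. The content of the next theorem is the polynomial bound on the admissible dwell time.

\begin{thm}\label{thm:layer}
Suppose that the linear part of~\eqref{eq:aff} is UGAS on $\cS$ and that $d\ge1$. There are $c_0,\beta>0$, depending on the system, with the following property. If
\[
x\in\cK_\infty\qquad\text{and}\qquad0<\tau\le c_0\dist(x,\partial\cK_\infty)^\beta,
\]
then some periodic signal in $\cS_\dw(\tau)$ has a globally exponentially stable periodic solution through $x$. In particular $x\in\cK_\dw(\tau)$. The $d$-dimensional volume of $\cK_\infty\setminus\cK_\dw(\tau)$ is $O(\tau^{1/(\beta q)})$ as $\tau\to0$, where $q=2n(n+1)$.
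\end{thm}
\begin{proof}
Let $\varrho=\dist(x,\partial\cK_\infty)/\diam\cK_\infty\in(0,1]$. The positive constants $c_1,c_2,\dots$ below depend only on the system.

\emph{A fixed target:} Apply (C3) on $\cN$ at $x_e$, and let $p\in\cK_\infty$ be the image of a point where the rank is $d$. By the implicit function theorem, there are $c_1,\tau_0>0$ such that every point of $\cN$ near $x_e$ can be steered to every $p'\in\cN$ with $|p'-p|\le c_1$, using pieces of duration at least $\tau_0$. By first applying mode $1$ for long enough, the same holds from every point of $\cN$.

\emph{A relaxed solution from $p$ to $x$:} Cover $\cK_\infty$ by finitely many sets $\{|z|<\delta/2\}$ taken from charts of $\cN$ as in Proposition~\ref{prop:cusp}, and work in one that contains $x$. Let $h=c_2\varrho$ with $c_2$ small. The segment from $x$ to $w=x-h\be_1$ does not meet $\partial\cK_\infty$, so $w\in\cK_\infty$. By~\eqref{eq:cusp}, every point of $\cN$ within distance $2c_3\varrho^q$ of $w$ can be steered to $x$ by a relaxed solution of duration at most $1$.

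Let $T_1\ge1$ be minimal with $Le^{-\kappa T_1}\diam\cK_\infty\le c_3\varrho^q$. By~\eqref{eq:K}, some signal takes $x_e$ to within $c_3\varrho^q$ of $w$. Since we can first wait at $x_e$, we may assume that this takes at least $T_1$ units of time. Apply the last $T_1$ units of that signal, starting from $p$. By~\eqref{eq:contr}, we arrive within $2c_3\varrho^q$ of $w$. We have thus obtained a relaxed control $u$ that steers $p$ exactly to $x$, in a time $T$ with
\begin{equation}\label{eq:T}
1\le T\le c_4(1+|\log\varrho|).
\end{equation}

\emph{Rounding:} We may assume $\tau\le\min\{1,\tau_0\}$. Divide $[0,T]$ into intervals $[t_k,t_{k+1})$ of equal length $\ell\in[\tau,2\tau]$. We define $\sigma$ by sum-up rounding~\cite{SBD12}. Set $\Delta_i(t)=\int_0^t(u_i-\mathbf 1_{\{\sigma=i\}})\,ds$, and on $[t_k,t_{k+1})$ select a mode maximizing $\Delta_i(t_k)+\int_{t_k}^{t_{k+1}}u_i\,ds$. These numbers sum to $\ell$, so the largest is positive. By induction, $\Delta_i(t_k)\ge-\ell$ for all $i$ and $k$. Since $\sum_i\Delta_i=0$, it follows that $|\Delta_i|\le(M+1)\ell$ on $[0,T]$.

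Let $\widehat A_i=\left[\begin{smallmatrix}A_i&b_i\\0&0\end{smallmatrix}\right]$ and $\widehat A_u=\sum_iu_i\widehat A_i$. Let $\Phi_u(t)$ and $\Phi_\sigma(t)$ be the transition matrices from time $0$ of $\widehat A_u$ and $\widehat A_\sigma$. The matrix $W=\sum_i\Delta_i\widehat A_i$ satisfies $W(0)=0$, $\dot W=\widehat A_u-\widehat A_\sigma$ and $\|W\|\le c_5\tau$. Hence
\[
\frac d{dt}\big(\Phi_\sigma^{-1}(I-W)\Phi_u\big)=\Phi_\sigma^{-1}\big(\widehat A_\sigma W-W\widehat A_u\big)\Phi_u.
\]
Integration gives $\|\Phi_\sigma(T)^{-1}\Phi_u(T)-I\|\le c_6\tau e^{c_6T}$. Let $p'$ be the point with $\Psi_\sigma(T,p')=x$; it belongs to the orbit $\cN$. By the last estimate and~\eqref{eq:T}, $|p'-p|\le c_7\tau\varrho^{-\beta}$ with $\beta=c_4c_6$. This is at most $c_1$ if $c_0$ is small.

\emph{Conclusion:} Steer $x$ to $p'$ as in the first step, and then $p'$ to $x$ with $\sigma$. All pieces last at least $\tau$. Repeating them gives a periodic signal in $\cS_\dw(\tau)$ with a periodic solution through $x$, which is globally exponentially stable by~\eqref{eq:contr}. Thus $\cK_\infty\setminus\cK_\dw(\tau)$ lies within distance $(\tau/c_0)^{1/\beta}$ of $\partial\cK_\infty$. By Theorem~\ref{thm:affine}, this boundary is covered by finitely many graphs of $\frac1q$-H\"older functions. Its $\eta$-neighborhood in $\cN$ therefore has volume $O(\eta^{1/q})$, which gives the last statement.
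\end{proof}

\section{Conclusion}\label{sec:concl}
For switched affine systems with uniformly asymptotically stable linear part, the attractor under arbitrary switching is a ball with H\"older boundary, so its dimension is its only topological invariant. The same holds for the minimal compact invariant set of an analytic system with a globally asymptotically stable mode. Under a dwell-time constraint, every finite connected homotopy type occurs. For a fixed affine system with linear part stable under arbitrary switching, the points lost by imposing a small dwell time all lie near the boundary of the ball.

Several questions remain open. The best H\"older exponent valid in dimension $n\ge2$ lies between $1/(2n(n+1))$ and $1/n$, and we have not determined it. We do not know whether $\partial\cK_\infty$ can have Hausdorff dimension larger than $d-1$. Finally, Theorem~\ref{thm:universal} uses many modes and states, and it would be useful to know which dwell-time attractors occur when either number is fixed.

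\end{document}
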